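\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\nt}{\mathit{not}\ }
\newcommand{\nn}{\mathit{not}\ \mathit{not}\ }
\newcommand{\NC}{\mathsf{NC^1/poly}}
\newcommand{\DNF}{\mathrm{DNF}}

\title{Canonical Logic Programs are Small for PARITY but Quasi-Polynomially Large for Some Depth-Three Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Canonical programs} (CP) are normal logic programs whose rule bodies may also use $\mathit{not}\ \mathit{not}$. Shen and Zhao stated that PARITY has no polynomial size canonical programs, and so separates \emph{propositional formulas} (PF) from CP. We show that this statement is false: $O(n^3)$ rules suffice, with no new atoms. We then prove the separation with a different problem, and in a sharper form. There is a non-uniform sequence of \emph{depth-three} formulas of \emph{linear} size whose smallest equivalent canonical programs have $n^{\Theta(\log n/\log\log n)}$ rules. Depth three is optimal, and the lower bound survives $(\log_2 n)/128$ auxiliary atoms. Hence CP and PF are succinctly incomparable if and only if $\mathsf{P}\nsubseteq\NC$. We also prove, unconditionally, the conjecture of Shen and Zhao that CP and simple definite causal theories are succinctly incomparable, and show that the smallest \emph{loop-free} programs for PARITY have $2^{(1+o(1))n/\log_2 n}$ rules.
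\end{abstract}

\section{Introduction}
Logic programs under the answer set semantics \cite{GL88} and propositional formulas (PF) are two standard ways of describing a set of truth assignments. When two formalisms describe the same sets, they can be compared by \emph{succinctness} \cite{GKPS95}: can every description in one be rewritten in the other, over the same atoms, with polynomial growth?

One direction is well understood. Lin and Zhao \cite{LZ04} translate a program into an equivalent formula, possibly of exponential size. Lifschitz and Razborov \cite{LR06} proved that no polynomial size translation exists unless $\mathsf{P}\subseteq\NC$.

Shen and Zhao \cite{SZ14} studied the opposite direction for \emph{canonical programs} (CP), which allow double negation in rule bodies and can describe every set of assignments. Their main theorem says that PARITY has no polynomial size canonical programs. Their argument removes the loops from a PARITY program, and applies the lower bound for constant depth circuits to the completion of the result.

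That theorem cannot be strengthened as it stands, because it is false. Theorem~\ref{thm:parity} gives a program for PARITY with $O(n^3)$ rules, and Section~\ref{sec:gap} locates the faulty step.\footnote{A later article by the same authors \cite{SZ24} also announces an exponential lower bound for parity. We have not consulted its full text. So far as it concerns the programs defined in \cite{SZ14}, Theorem~\ref{thm:parity} contradicts it too.} This reopens the question: \emph{does every formula have an equivalent canonical program of polynomial size?}

Our main result (Theorem~\ref{thm:main}) is that the answer is no, even for very simple formulas. We give a problem that has depth-three formulas of size $O(n)$ and whose smallest canonical programs have
\[
n^{\Theta(\log n/\log\log n)}
\]
rules. To our knowledge this is the first correct proof that PF does not translate into CP with polynomial growth. It goes beyond the separation claimed in \cite{SZ14} in three ways. The formulas have linear size and the least possible depth. The lower bound is matched by a construction, up to the constant in the exponent. Finally, it holds even if the program may use $(\log n)/128$ auxiliary atoms.

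The result has two limits. The problem is non-uniform, as the definition of succinctness permits: it depends on a truth table, and almost every table works. Also, the gap is quasi-polynomial, whereas \cite{SZ14} claimed an exponential one. We do not prove an exponential gap. We show that no symmetric problem has one, and that any such gap would imply a lower bound for circuits of large fan-in that, as far as we know, is open.

The proof considers assignments with few true atoms. A program can compute only by deriving true atoms, and a rule with many positive premises is unlikely to apply to a sparse assignment. On suitable assignments a small program therefore acts as a fixed function of a few DNFs. We show that such a function cannot compute a version of Andreev's function, using Andreev's method of restriction and counting \cite{And87} together with Rossman's shrinkage theorem for DNFs \cite{Ros20}.

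Two further results follow. The new problem has small \emph{simple definite causal theories} (SDT) and PARITY does not, so CP and SDT are incomparable, as conjectured in \cite{SZ14}. And for \emph{loop-free} programs, where the circuit argument of \cite{SZ14} is valid, we determine the size of PARITY to be $2^{(1+o(1))n/\log n}$.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:parity} treats PARITY with and without loops. Section~\ref{sec:sep} proves the main theorem. Section~\ref{sec:discussion} turns to other formalisms and to exponential gaps, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}
Logarithms are to base two and $[d]=\{1,\dots,d\}$. We identify a string in $\{0,1\}^n$ with a subset of $V=\{x_1,\dots,x_n\}$. Atoms are ordered by their indices, and $V[i,j]=\{x_l:i\le l\le j\}$. A \emph{term} is a conjunction of literals.

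\subsection{Canonical Programs}
Our definitions are those of \cite{LTT99,SZ14}. A \emph{rule} has the form $H\leftarrow B$. Its head $H$ is an atom or $\bot$. Its body $B$ is a finite set of expressions $\top$, $\bot$, $x$, $\nt x$ or $\nn x$, with $x$ an atom. The atoms that occur in $B$ without negation are its \emph{premises}, and $B^+$ is the set of premises. A \emph{canonical program} $\Pi$ is a finite set of rules, and its \emph{size} $|\Pi|$ is the number of rules.

Truth of a body in a set of atoms $I$ is classical, with $\mathit{not}$ read as negation. A rule is \emph{active} in $I$ if its body is true in $I$. The set $I$ is \emph{closed} under $\Pi$ if the head of every active rule is an atom of $I$. The \emph{reduct} $\Pi^I$ replaces each expression $\nn x$ or $\nt x$ by its truth value in $I$. We call $I$ an \emph{answer set} if it is the least set closed under $\Pi^I$.

The atoms \emph{derived in $I$} form the least set $X$ such that, for each rule $x\leftarrow B$ active in $I$, $B^+\subseteq X$ implies $x\in X$. We use the semantics only through the following standard fact.

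\begin{lemma}\label{lem:derive}
A set $I$ is an answer set of $\Pi$ iff $I$ is closed under $\Pi$ and every atom of $I$ is derived in $I$.
\end{lemma}
\begin{proof}
The set $I$ is closed under $\Pi$ iff it is closed under $\Pi^I$, so both sides require closure. If $I$ is closed, forward chaining in $\Pi^I$ stays inside $I$, and hence fires only rules that are active in $I$. The least set closed under $\Pi^I$ is then the set of atoms derived in $I$.
\end{proof}

A rule $x\leftarrow B$ is \emph{guarded} if $\nn x\in B$. Every set is closed under a guarded rule. For $J\subseteq U$ put
\[
\langle J,U\rangle=\{\nn x:x\in J\}\cup\{\nt x:x\in U\setminus J\}.
\]
This body has no premises, and it is true in $I$ iff $I\cap U=J$. Likewise, a term $T$ gives a body $[T]$ without premises, by writing $\nn x$ for $x$ and $\nt x$ for $\neg x$.

\subsection{Representation and Succinctness}
A \emph{problem} $L$ is a set of strings, and $L_n=L\cap\{0,1\}^n$. A program over $V$ \emph{represents} $L_n$ if its answer sets are exactly the members of $L_n$. For other formalisms, read models for answer sets. The size of a formula is its number of connectives.

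\begin{definition}[Succinctness \cite{GKPS95,SZ14}]
For a formalism $\mathcal C$, we write $L\in\mbox{Poly-}\mathcal C$ if each $L_n$ has a representation in $\mathcal C$ of size polynomial in $n$. No uniformity is required. A problem in Poly-$\mathcal C$ but not in Poly-$\mathcal C'$ \emph{separates} $\mathcal C$ from $\mathcal C'$. Two formalisms are \emph{succinctly incomparable} if each is separated from the other.
\end{definition}

Our lower bound holds for a more liberal notion. A program over $V\cup W$, with $W$ disjoint from $V$, represents $L_n$ \emph{with auxiliary atoms} $W$ if $L_n=\{I\cap V: I\mbox{ is an answer set}\}$. Auxiliary atoms are allowed only where we say so.

\subsection{Completion and Causal Theories}
The models of the \emph{completion} of $\Pi$ are the closed sets $I$ in which every atom of $I$ heads an active rule. If these are exactly the answer sets, $\Pi$ is \emph{completion-equivalent}. A program is \emph{loop-free} if the graph with edges from heads to their premises is acyclic. Loop-free programs are completion-equivalent \cite{Fag94,EL03}.

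A \emph{simple definite theory} \cite{GLLMT04,SZ14} is a set of rules $H\Leftarrow G$, where $H$ is a literal or $\bot$ and $G$ is a term. Its size is its number of rules. A set $I$ is a model if the heads of the rules whose bodies hold in $I$ are exactly the literals true in $I$.

\section{Programs for PARITY}\label{sec:parity}
PARITY is the problem consisting of the strings with an odd number of ones. We call these strings odd, and the others even.

\subsection{A Program of Cubic Size}
The following program $P_n$ derives every second true atom, starting with the first. If it reaches the last true atom, it derives all of them. This final step is in the spirit of the saturation technique of Eiter and Gottlob \cite{EG95}.
\begin{align}
x_i&\leftarrow \langle\{x_i\},V[1,i]\rangle && (1\le i\le n),\label{r:first}\\
x_l&\leftarrow x_i,\ \langle\{x_j,x_l\},V[i+1,l]\rangle && (1\le i<j<l\le n),\label{r:skip}\\
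x_j&\leftarrow x_i,\ \nn x_j,\ \langle\emptyset,V[i+1,n]\rangle && (1\le j<i\le n),\label{r:sat}\\
\bot&\leftarrow\langle\emptyset,V\rangle.\label{r:empty}
\end{align}

\begin{theorem}[PARITY$\in$Poly-CP]\label{thm:parity}
The program $P_n$ represents PARITY$_n$ and has $\binom n3+\binom n2+n+1$ rules.
\end{theorem}
\begin{proof}
Rule (\ref{r:empty}) excludes the empty set. Let $I$ consist of the atoms $a_1<\dots<a_k$, with $k\ge1$. The other rules are guarded, so $I$ is closed. Keeping only their premises, the rules active in $I$ are exactly
\[
a_1\leftarrow{},\qquad a_{t+2}\leftarrow a_t\quad(1\le t\le k-2),\qquad a_t\leftarrow a_k\quad(1\le t<k).
\]
The first two kinds derive the atoms $a_t$ with $t$ odd. If $k$ is odd, these include $a_k$, and the third kind derives all of $I$. If $k$ is even, the third kind never fires and $a_k$ is not derived. Now apply Lemma~\ref{lem:derive}.
\end{proof}

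\subsection{Where Loop Removal Fails}\label{sec:gap}
Theorem~\ref{thm:parity} contradicts Theorem~4.1 of \cite{SZ14}. The reason is visible for $n=4$. The program $P_4$ contains the rules
\[
\begin{array}{ll}
x_1\leftarrow\nn x_1,\quad & x_3\leftarrow x_1,\ \nn x_2,\ \nn x_3,\\
x_2\leftarrow x_4,\ \nn x_2,\quad & x_4\leftarrow x_2,\ \nn x_3,\ \nn x_4.
\end{array}
\]
None of them mentions all four atoms, so the preliminary simplifications of \cite{SZ14} leave them unchanged. The last simplification, Proposition~4.4 there, replaces each premise $x$ by $\nn x$. This makes the even string $1111$ an answer set. Before the replacement it was rejected, because $x_2$ and $x_4$ support only each other.

The error is in the direction ($\Leftarrow$) of the proof of that proposition, in case~(ii). The inner induction hypothesis concerns only the premises of the rule being rewritten. It is then applied to the premises of another body $B_2$, which may include the head of the rewritten rule.

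\subsection{PARITY without Loops}
For completion-equivalent programs the circuit argument of \cite{SZ14} is sound. The completion has depth three, so the optimal depth-three bound for PARITY gives size $2^{\Omega(\sqrt n)}$. We now find the exact exponent.

We use the theorem of Paturi, Pudl\'ak and Zane \cite{PPZ99} that a CNF in $n$ variables with clauses of length at most $w$ has at most $2^{n-n/w}$ \emph{isolated} solutions, that is, solutions with no other solution at Hamming distance one. Our lower bound follows their argument; see also \cite{Hir17,EKMS22}. The upper bound adapts the usual depth-three circuit, which enumerates the parities of blocks. The new difficulty is that only true atoms can carry out its tests.

\begin{theorem}[PARITY without loops]\label{thm:tight}
The least size of a representation of PARITY$_n$ is $2^{(1+o(1))n/\log n}$ in each of these classes: loop-free canonical programs, completion-equivalent canonical programs, and simple definite theories.
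\end{theorem}
\begin{proof}
Read the rules of a program as causal rules, with $\mathit{not}$ as $\neg$, and add $\neg x\Leftarrow\neg x$ for each atom. The models of this theory are the models of the completion. So it suffices to prove the lower bound for theories and the upper bound for loop-free programs. Let $n$ be large.

\emph{Lower bound.} Let a theory with $s$ rules represent PARITY$_n$. An even string fails to be a model for one of two reasons.

The first is that some rule has a true body and a false head. For a fixed rule, the strings where this happens form a subcube with no odd string, so there is at most one of them.

The second is that some true literal $\lambda$ heads no rule with a true body. For fixed $\lambda$ this condition is a CNF $F$ with at most $s+1$ clauses, and all its solutions are even. Discard tautological clauses, put $w=\lfloor n/\log(8n)\rfloor$, and let $F'$ consist of the clauses with at most $w$ variables. At most $(s+1)2^{n-w}$ strings falsify a longer clause. A solution of $F$ that is not adjacent to such a string is an isolated solution of $F'$. Hence $F$ has at most $2^n/(8n)+n(s+1)2^{n-w}$ solutions.

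Summing over the $s$ rules and the $2n$ literals,
\[
2^{n-1}\le s+2^{n-2}+2n^2(s+1)2^{n-w}.
\]
Therefore $s+1\ge 2^w/(12n^2)=2^{(1-o(1))n/\log n}$.

\emph{Upper bound.} Split $V$ into $t=\lfloor\log n-3\log\log n\rfloor$ blocks $U_1,\dots,U_t$ of size at most $\lceil n/t\rceil$. List the even vectors of $\{0,1\}^t$ as $z^1,\dots,z^q$, where $q=2^{t-1}\le n/\log^3n$. For a set $J$ of $q$ atoms with last atom $x_i$, let $C_J=\langle J,V[1,i]\rangle$. This body says that $J$ consists of the first $q$ true atoms. Take rule (\ref{r:empty}) and the following rules:
\begin{enumerate}[(i)]
\item $x\leftarrow\langle I,V\rangle$, for each odd $I$ with $|I|<q$ and each $x\in I$;
\item $x\leftarrow C_J,\ \nn x$, for each $J$ and each $x$ after the last atom of $J$;
\item $x\leftarrow C_J,\ \langle Y,U_j\rangle$, where $e\in[q]$, $x$ is the $e$-th atom of $J$, $j\in[t]$, $Y\subseteq U_j$, and $|Y|\not\equiv z^e_j\pmod 2$.
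\end{enumerate}
These rules are guarded and have no premises. So the program is loop-free, and a nonempty set is an answer set iff each of its atoms heads an active rule.

For $0<|I|<q$ this holds iff $I$ is odd. For $|I|\ge q$, the true atoms after the first $q$ are covered by (ii). The $e$-th true atom, for $e\le q$, heads an active rule iff the vector of block parities of $I$ differs from $z^e$. This holds for all $e$ iff $I$ is odd. The number of rules is at most $n^{q+O(1)}2^{\lceil n/t\rceil}=2^{(1+o(1))n/\log n}$.
\end{proof}

Thus removing the loops from $P_n$ multiplies its size by $2^{(1+o(1))n/\log n}$.

\section{A Separating Problem of Depth Three}\label{sec:sep}
Depth is measured with unbounded fan-in and with negations only on atoms. Formulas of depth two cannot separate PF from CP.

\begin{proposition}\label{prop:two}
A CNF with $s$ clauses has an equivalent canonical program of size at most $n+s$. A DNF with $s$ terms has one of size at most $ns+1$.
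\end{proposition}
\begin{proof}
For a CNF, take $x\leftarrow\nn x$ for each atom, and $\bot\leftarrow[T]$ for each term $T$ that negates a clause. For a DNF, take $x\leftarrow\nn x,[T]$ for each atom $x$ and term $T$, and add (\ref{r:empty}) if $\emptyset$ is not a model. Lemma~\ref{lem:derive} gives both equivalences.
\end{proof}

\subsection{The Problem and Its Formula}
Fix integers $d\ge2$, $m\ge1$ and $n\ge2d^2m$, and a function $g:\{0,1\}^d\to\{0,1\}$. Let $Q=[d]\times[d]$ be the set of \emph{cells} of a square matrix. For $y\in\{0,1\}^Q$, let $\pi(y)\in\{0,1\}^d$ be the vector of row parities. The function $g(\pi(y))$ is Andreev's function \cite{And87} with its table fixed. We give each of its input bits many possible names.

Choose pairwise disjoint sets $A_{i,b}\subseteq V$ of $m$ atoms each, for $i\in Q$ and $b\in\{0,1\}$. Put $A_i=A_{i,0}\cup A_{i,1}$. Atoms outside these sets are \emph{spare}. A set $I\subseteq V$ is \emph{legal} if it has no spare atom and, for each cell $i$, meets exactly one of $A_{i,0}$ and $A_{i,1}$. It then \emph{encodes} the matrix $y$ for which $I$ meets every $A_{i,y_i}$.

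\begin{definition}
$L(g,m,n)$ is the set of legal sets that encode a matrix $y$ with $g(\pi(y))=1$.
\end{definition}

\begin{proposition}\label{prop:formula}
$L(g,m,n)$ has a depth-three formula of size $O(n+4^dd^2m)$.
\end{proposition}
\begin{proof}
Let $T_{i,b}=\bigwedge_{x\in A_{i,1-b}}\neg x$. In a legal set this term holds iff $y_i=b$. Take the conjunction of the literals $\neg x$ for spare $x$ and of the following DNFs:
\begin{align}
&\bigvee_{x\in A_i}x\qquad\mbox{and}\qquad T_{i,0}\vee T_{i,1} &&(i\in Q),\label{f:legal}\\
&\bigvee_{j\in[d]}\ \bigvee_{\substack{v\in\{0,1\}^d\\ v_1\oplus\dots\oplus v_d\ne z_j}}\ \bigwedge_{l\in[d]}T_{(j,l),v_l} &&(z\in g^{-1}(0)).\label{f:table}
\end{align}
The literals and (\ref{f:legal}) express legality. Given legality, (\ref{f:table}) says that $\pi(y)\ne z$. There are at most $n+4d^2m+4^dd^2m$ occurrences of literals.
\end{proof}

\subsection{Reducing a Program to a Few DNFs}
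In this subsection and the next, $d$ exceeds a suitable absolute constant, and
\[
r=\lfloor d/16\rfloor,\qquad c=\lfloor d/(24\log d)\rfloor\ge1.
\]
Let $\Pi$ be a program of size $s$ that represents $L(g,m,n)$ with a set $W$ of at most $r$ auxiliary atoms. By adding unused atoms we may assume $|W|=r$.

\begin{lemma}\label{lem:premises}
Suppose $s<m^c$. Then one can choose an atom $a_{i,b}$ from each $A_{i,b}$ so that, with $R$ the set of chosen atoms, every rule $H\leftarrow B$ of $\Pi$ with $B^+\subseteq R\cup W$ has $|B^+\cap V|<c$.
\end{lemma}
\begin{proof}
Choose the atoms uniformly and independently. Consider a rule with $|B^+\cap V|\ge c$. If $B^+$ contains a spare atom, or two atoms of one set $A_{i,b}$, then $B^+\cap V\subseteq R$ is impossible. Otherwise this inclusion has probability at most $m^{-c}$. Since $sm^{-c}<1$, some choice avoids it for all such rules.
\end{proof}

The program may still have very many rules. But a derivation depends only on the heads and premises of the active rules, and few combinations of these remain.

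\begin{lemma}\label{lem:normal}
There are a number $K\le2^{d/4}$ and a function $\Phi:\{0,1\}^K\to\{0,1\}$, both depending only on $d$, with the following property. If $s<m^c$, then there are DNFs $D_1,\dots,D_K$, each with at most $s$ terms, such that
\[
g(\pi(y))=\Phi(D_1(y),\dots,D_K(y))\qquad\mbox{for all }y\in\{0,1\}^Q.
\]
\end{lemma}
\begin{proof}
Take the atoms given by Lemma~\ref{lem:premises} and put $I_y=\{a_{i,y_i}:i\in Q\}$. This set is legal and encodes $y$. So $g(\pi(y))=1$ iff $I_y\cup J$ is an answer set for some $J\subseteq W$.

We refer to the atoms of $I_y\cup J$ by \emph{labels} from $Q\cup J$. The atom $a_{i,y_i}$ has label $i$, and an atom of $J$ is its own label. A \emph{shape} is a triple $(J,h,P)$ with
\[
J\subseteq W,\qquad h\in Q\cup J,\qquad P\subseteq Q\cup J,\qquad |P\cap Q|<c.
\]
Define one function of $y$ for each $J\subseteq W$ and one for each shape:
\begin{itemize}
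\item $D_J(y)=1$ iff some rule is active in $I_y\cup J$ and its head is not in $I_y\cup J$;
\item $D_{J,h,P}(y)=1$ iff some rule is active in $I_y\cup J$, its head is the atom labelled $h$, and its premises are exactly the atoms with labels in $P$.
\end{itemize}
Once $J$ is fixed, each statement ``$x\in I_y\cup J$'' is a constant or a literal in $y$. Hence, for a single rule, each of the two conditions is either always false or a term in $y$. So every one of these functions has a DNF with at most $s$ terms. Their number $K$ satisfies
\[
K\le 2^r\bigl(1+(d^2+r)\,2^r(d^2+1)^{c-1}\bigr)\le4^r(d^2+r+1)^c\le2^{d/8}d^{3c}\le2^{d/4}.
\]

Let $\Phi$ take the value $1$ iff there is a $J$ such that $D_J=0$ and the Horn rules
\[
\{h\leftarrow P\ :\ D_{J,h,P}=1\}
\]
derive all of $Q\cup J$. After numbering the atoms of $W$, this definition involves only $d$.

We have $D_J(y)=0$ iff $I_y\cup J$ is closed. In that case each active rule has its head and its premises in $I_y\cup J\subseteq R\cup W$. By Lemma~\ref{lem:premises}, their labels form a shape together with $J$. The Horn rules above therefore derive exactly the labels of the atoms derived in $I_y\cup J$. Lemma~\ref{lem:derive} completes the proof.
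\end{proof}

\subsection{Shrinking the DNFs}
Let $\DNF(f)$ be the least number of terms in a DNF for $f$. A \emph{$p$-random restriction} $\rho$ treats the variables independently. It leaves each one free with probability $p$, and otherwise sets it to a uniform bit. We use the following theorem, which builds on work of Lovett, Wu and Zhang \cite{LWZ19}.

\begin{theorem}[Rossman {\cite[Theorem 3]{Ros20}}]\label{thm:rossman}
For every Boolean function $f$, every $0<p<1$ and a $p$-random restriction $\rho$,
\[
\mathbb E\,[\DNF(f|_\rho)+1]\le(\DNF(f)+1)^{\gamma(p)},\qquad\mbox{where }\gamma(p)=\log_{\frac{2}{1-p}}\frac{1+p}{1-p}.
\]
\end{theorem}

For $p\le1/3$ we have $\gamma(p)\le\log\frac{1+p}{1-p}\le3p$. Indeed, the middle expression is convex and equals $3p$ at $p=0$ and $p=1/3$.

Call $g$ \emph{compressible} if $g(z)=\Phi(E_1(z),\dots,E_K(z))$ for some DNFs $E_1,\dots,E_K$ with at most $2^{d/2}$ terms in total. Here $K$ and $\Phi$ are those of Lemma~\ref{lem:normal}, so the notion does not depend on $m$, $n$ or $\Pi$.

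\begin{lemma}\label{lem:count}
At most $2^{2^{d-1}}$ of the $2^{2^d}$ functions $g$ are compressible.
\end{lemma}
\begin{proof}
A compressible function is determined by at most $2^{d/2}$ pairs, each made of an index in $[K]$ and one of the $3^d$ consistent terms. For large $d$, the number of choices is at most
\[
(K3^d+1)^{2^{d/2}}\le2^{2d\cdot2^{d/2}}\le2^{2^{d-1}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:shrink}
If $s<m^c$ and $s+1\le2^{d^2/72}$, then $g$ is compressible.
\end{lemma}
\begin{proof}
Take the DNFs of Lemma~\ref{lem:normal}, and apply a $p$-random restriction $\rho$ to $y$, with $p=3/d$. Let $M=\sum_{k=1}^K\DNF(D_k|_\rho)$. By Theorem~\ref{thm:rossman},
\[
\mathbb E\,[M]\le K(s+1)^{9/d}\le2^{d/4}\,2^{d/8}.
\]
Let $\mathcal E$ be the event that every row has a free entry. The rows are independent, so
\[
\Pr[\mathcal E]=\bigl(1-(1-3/d)^d\bigr)^d\ge(1-\mathrm e^{-3})^d\ge2^{-d/8}.
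\]
As $M\ge0$, we get $\mathbb E\,[M\mid\mathcal E]\le2^{d/2}$. Fix a restriction in $\mathcal E$ with $M\le2^{d/2}$.

In each row $j$, keep one free entry and set the other free entries to $0$. Replace the kept entry by $z_j$ or $\neg z_j$, whichever makes the parity of the row equal to $z_j$. These substitutions do not increase the number of terms of a DNF, and they turn $g(\pi(y))$ into $g(z)$. The identity in Lemma~\ref{lem:normal} now shows that $g$ is compressible.
\end{proof}

\subsection{A Matching Program}
The factor $\log d$ lost in the definition of $c$ is a real effect. A single premise can convey about $\log d$ row parities, through the cell to which it belongs.

\begin{proposition}\label{prop:upper}
Let $q=\lceil d/\lfloor\log d\rfloor\rceil$. For every $g$, the set $L(g,m,n)$ has a canonical program of size $O\bigl(n^2+d^{d+1}m+2^d(2m)^qn\bigr)$.
\end{proposition}
\begin{proof}
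Enforce legality by $O(n^2)$ rules: $\bot\leftarrow x$ for spare $x$, $\bot\leftarrow\langle\emptyset,A_i\rangle$ for each cell $i$, and $\bot\leftarrow x,x'$ for $x\in A_{i,0}$ and $x'\in A_{i,1}$.

Divide the rows into $q$ groups of at most $\lfloor\log d\rfloor$ rows. For each group $G$ and each $u\in\{0,1\}^G$, reserve a different cell $i(G,u)$. This needs at most $qd\le d^2$ cells. Add two kinds of guarded rules.
\begin{enumerate}[(i)]
\item Let $v$ assign bits to the cells in the rows of a group $G$, and let $u$ be its row parities. For each $x\in A_{i(G,u)}$, take $x\leftarrow\nn x,\ [\bigwedge_iT_{i,v_i}]$, where $i$ runs over the cells assigned by $v$.
\item Let $g(z)=1$, and choose an atom $p_G\in A_{i(G,z|_G)}$ for each group $G$. For each $x\in V$, take the rule with head $x$ whose body consists of $\nn x$ and the premises $p_G$.
\end{enumerate}
There are at most $2mqd^d$ rules of kind (i) and $2^d(2m)^qn$ of kind (ii).

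Let a legal set $I$ encode $y$, and put $z=\pi(y)$. The rules (i) derive exactly the atoms of $I$ in the $q$ sets $A_{i(G,z|_G)}$, and each of these sets meets $I$. If $g(z)=1$, the rules (ii) then derive all of $I$. If $g(z)=0$, no rule (ii) fires, since each vector in $g^{-1}(1)$ differs from $z$ on some group. As $q<d^2$, some atom of $I$ is then not derived.
\end{proof}

\subsection{The Main Results}
Lemmas~\ref{lem:count} and \ref{lem:shrink} combine as follows.

\begin{lemma}[Main Lemma]\label{lem:main}
Let $d$ be sufficiently large. All but a fraction $2^{-2^{d-1}}$ of the functions $g:\{0,1\}^d\to\{0,1\}$ have the following property. For all $m\ge1$ and $n\ge2d^2m$, every canonical program $\Pi$ that represents $L(g,m,n)$ with at most $d/16$ auxiliary atoms satisfies
\[
|\Pi|+1\ \ge\ \min\bigl\{2^{d^2/72},\ m^{\lfloor d/(24\log d)\rfloor}\bigr\}.
\]
\end{lemma}

Fix one such function $g_d$ for each large $d$. Define the problem TABLE by
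\[
\mathrm{TABLE}_n=L(g_d,m,n),\qquad d=\lfloor\tfrac18\log n\rfloor,\qquad m=\lfloor\sqrt n\rfloor,
\]
for large $n$, and by $\mathrm{TABLE}_n=\emptyset$ for the finitely many remaining $n$.

\begin{theorem}[TABLE$\notin$Poly-CP]\label{thm:main}
TABLE has depth-three formulas of size $O(n)$. Its smallest canonical programs have $n^{\Theta(\log n/\log\log n)}$ rules. The lower bound also holds for programs with at most $(\log n)/128$ auxiliary atoms.
\end{theorem}
\begin{proof}
We have $4^dd^2m\le n^{3/4}\log^2n$, so Proposition~\ref{prop:formula} gives the formulas.

An integer that is at most $(\log n)/128$ is at most $d/16$, so Lemma~\ref{lem:main} applies. The first term of its minimum is $n^{\Omega(\log n)}$ and the second is $n^{\Omega(\log n/\log\log n)}$.

In Proposition~\ref{prop:upper} we have $d^{d+1}=n^{O(\log\log n)}$ and $(2m)^q=n^{O(\log n/\log\log n)}$, which gives the upper bound.
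\end{proof}

By Proposition~\ref{prop:two}, the depth cannot be lowered. The constant $1/128$ can be raised at the price of larger formulas.

\begin{corollary}
For every constant $a\ge1$, some problem with polynomial size depth-three formulas needs canonical programs of size $n^{\Omega(\log n/\log\log n)}$, even with $a\log n$ auxiliary atoms.
\end{corollary}
\begin{proof}
Use $d=\lceil16a\log n\rceil$ and $m=\lfloor\sqrt n\rfloor$ in Proposition~\ref{prop:formula} and Lemma~\ref{lem:main}.
\end{proof}

\begin{corollary}
For every fixed $h\ge3$, CP and the formulas of depth $h$ are succinctly incomparable.
\end{corollary}
\begin{proof}
TABLE gives one separation. PARITY gives the other, by Theorem~\ref{thm:parity} and because it has no constant depth circuits of polynomial size \cite{FSS84}.
\end{proof}

\begin{corollary}
CP and PF are succinctly incomparable iff $\mathsf{P}\nsubseteq\NC$.
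\end{corollary}
\begin{proof}
TABLE separates PF from CP. If $\mathsf{P}\nsubseteq\NC$, some problem has polynomial size normal programs and no polynomial size formulas \cite{LR06}.

Conversely, suppose $\mathsf{P}\subseteq\NC$. Deciding whether $I$ is an answer set of $\Pi$, given both, is in $\mathsf P$, and so has polynomial size formulas. A program over $V$ has an encoding of length polynomial in $n$ and $|\Pi|$. Fixing the bits of this encoding shows that Poly-CP is contained in Poly-PF.
\end{proof}

\section{Discussion and Further Results}\label{sec:discussion}
\subsection{Causal Theories and Other Programs}
The next theorem is conjectured in the last section of \cite{SZ14}. It needs no assumption from complexity theory.

\begin{theorem}[CP versus SDT]
CP and SDT are succinctly incomparable.
\end{theorem}
\begin{proof}
PARITY separates CP from SDT by Theorems~\ref{thm:parity} and \ref{thm:tight}. For the converse we give a theory of size $O(n)$ for TABLE$_n$.

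There are at most $2d^2+2^d$ DNFs in (\ref{f:legal}) and (\ref{f:table}). For large $n$ we can assign to each such DNF $D$ its own spare atom $p_D$. Take $\neg p_D\Leftarrow T$ for each term $T$ of $D$. Take $\neg x\Leftarrow\neg x$ for every other spare atom. Take both $x\Leftarrow x$ and $\neg x\Leftarrow\neg x$ for every atom that is not spare.

No spare atom heads a rule, so in a model all spare atoms are false. A set without spare atoms is a model iff each literal $\neg p_D$ heads a rule with a true body, that is, iff every $D$ holds. So the theory represents TABLE$_n$.
\end{proof}

TABLE also takes the place of PARITY in the other separations from CP in Section~5 of \cite{SZ14}, to which we refer for definitions. Nested programs, definite theories and two-valued programs express any formula with polynomial overhead, so TABLE separates each of them from CP.

The same holds for programs with choice rules and cardinality constraints. A term with $t$ literals is false iff at most $t-1$ of them hold. So a DNF is enforced by one rule with head $\bot$ and one cardinality constraint per term, and a choice rule over all atoms completes a program for TABLE.

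\subsection{What an Exponential Gap Would Require}
The idea behind $P_n$ extends to a simulation of circuits. A \emph{$t$-circuit} is a circuit whose gates compute arbitrary Boolean functions of at most $t$ input bits or earlier gates. This is the model of Hrube\v s and Rao \cite{HR15}. We take its output to be its last gate. Put $\ell=\lceil\log(n+1)\rceil$ and $b=2\ell+7$. The \emph{list} of a set of $k$ atoms is the increasing sequence of their indices, written with $k\ell$ bits.

\begin{theorem}\label{thm:simulate}
Let $n\ge2$ and $L_n\subseteq\{0,1\}^n$. Suppose that for each $k$ with $b\le k\le n$, some $t$-circuit with at most $k/b$ gates decides from the list of a $k$-element set whether the set is in $L_n$. Then $L_n$ has a canonical program of size $n^{O((t+1)\log n)}$.
\end{theorem}
\begin{proof}
Take $x\leftarrow\langle J,V\rangle$ for each $J\in L_n$ with $|J|<b$ and each $x\in J$. Add (\ref{r:empty}) if $\emptyset\notin L_n$. All further rules will be guarded, and active only in sets with at least $b$ atoms. So smaller sets are treated correctly.

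Let $|I|=k\ge b$ and $q=\lfloor k/b\rfloor$. Pad the circuit for $k$ at its beginning so that it has exactly $q$ gates. Cut the first $qb$ atoms of $I$ into $q$ \emph{records} of $b$ consecutive atoms. We define a set $X\subseteq I$ by selecting atoms from each record $j$. Atoms $2,3,4$ are selected and form its \emph{marker}. Atoms $1$ and $5$ are not selected. The rest form $\ell+1$ consecutive pairs, and each pair stores a bit by which one of its two atoms is selected. The stored bits are the number $j$, followed by the value of gate $j$. Three consecutive atoms of $I$ lie in $X$ only if they form a marker.

A body \emph{locates record $j$} if it names $b$ atoms, requires by an expression $\langle\cdot,\cdot\rangle$ that they be consecutive true atoms, and has as premises the marker positions and the $\ell$ positions that spell $j$. If this body is true in $I$ and its premises lie in $X$, then the named atoms are indeed record $j$. One more premise \emph{reads} the gate value stored there. A body \emph{finds $k$} if it locates a record $j$ and names, again by $\langle\cdot,\cdot\rangle$, all $e<b$ later true atoms. Then $k=jb+e$.

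Take all guarded rules of the following kinds.
\begin{enumerate}[(i)]
\item Name the first $b$ true atoms, and derive there an atom of the marker or of the number $1$.
\item Locate record $j$, name the next $b$ true atoms, and derive there an atom of the marker or of the number $j+1$.
\item Find $k$, locate record $j$, obtain the arguments of gate $j$ in the circuit for $k$, and derive the atom that stores the resulting value. An earlier gate is obtained by locating and reading its record. An input bit is a bit of the index of some atom of $I$. It is obtained by locating the record of that atom, unless the atom is one of the final $e$, which are already named.
\item Find $k$, read the value $1$ in record $q$, and derive any true atom.
\end{enumerate}
By induction on the derivation, rules (i)--(iii) derive only atoms of $X$. By induction on $j$ they derive all markers and numbers, and then all gate values. If the circuit accepts, rules (iv) derive all of $I$. Otherwise no rule (iv) fires, and the first atom of $I$ is not derived.

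Each rule is determined by $O((t+1)b)$ atoms and integers between $0$ and $n$. This gives the size bound.
\end{proof}

If membership depends only on the number of ones, a single constant gate suffices for each $k$. So the exponential bound claimed for PARITY fails for every symmetric problem.

\begin{corollary}
Every symmetric problem has canonical programs of size $n^{O(\log n)}$.
\end{corollary}

Now suppose that a problem in Poly-PF needed canonical programs of size $2^{n^\varepsilon}$, for some $\varepsilon>0$. Apply Theorem~\ref{thm:simulate} with $t=\lfloor n^{\varepsilon/2}\rfloor$. For large $n$ its hypothesis must fail for some $k$. The list length $N=k\ell$ then exceeds $t$, as otherwise one gate would do. We would obtain functions of $N$ bits that have formulas of size polynomial in $N$, yet need $\Omega(N/\log^2N)$ gates of fan-in $N^{\Omega(1)}$. We know of no such lower bound; see \cite{HR15} for the difficulties in this model.

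\section{Conclusions}\label{sec:conclusions}
PARITY does not separate formulas from canonical programs. It has programs of cubic size, and what it separates is programs with loops from programs without them. The separation from formulas nevertheless holds, for a non-uniform family of linear size and depth three whose program size is $n^{\Theta(\log n/\log\log n)}$. This restores the incomparability of CP and PF, exactly under the assumption $\mathsf{P}\nsubseteq\NC$, and gives the incomparability of CP and SDT outright.

We leave three questions open. Is there a uniform separating problem? Can a problem in Poly-PF need larger programs than TABLE does? Does the separation persist when disjunction is allowed in rule heads?

\begin{thebibliography}{99}
\bibitem{And87} A.~E. Andreev. On a method for obtaining more than quadratic effective lower bounds for the complexity of $\pi$-schemes. \emph{Moscow University Mathematics Bulletin}, 42(1):63--66, 1987.
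\bibitem{EG95} T.~Eiter and G.~Gottlob. On the computational cost of disjunctive logic programming: propositional case. \emph{Annals of Mathematics and Artificial Intelligence}, 15:289--323, 1995.
\bibitem{EKMS22} G.~Emdin, A.~S. Kulikov, I.~Mihajlin, and N.~Slezkin. CNF encodings of parity. arXiv:2203.01082, 2022.
\bibitem{EL03} E.~Erdem and V.~Lifschitz. Tight logic programs. \emph{Theory and Practice of Logic Programming}, 3:499--518, 2003.
\bibitem{Fag94} F.~Fages. Consistency of Clark's completion and existence of stable models. \emph{Methods of Logic in Computer Science}, 1:51--60, 1994.
\bibitem{FSS84} M.~Furst, J.~B. Saxe, and M.~Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Mathematical Systems Theory}, 17:13--27, 1984.
\bibitem{GL88} M.~Gelfond and V.~Lifschitz. The stable model semantics for logic programming. In \emph{Proc. ICLP/SLP}, pages 1070--1080, 1988.
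\bibitem{GLLMT04} E.~Giunchiglia, J.~Lee, V.~Lifschitz, N.~McCain, and H.~Turner. Nonmonotonic causal theories. \emph{Artificial Intelligence}, 153:49--104, 2004.
\bibitem{GKPS95} G.~Gogic, H.~Kautz, C.~Papadimitriou, and B.~Selman. The comparative linguistics of knowledge representation. In \emph{Proc. IJCAI}, pages 862--869, 1995.
\bibitem{Hir17} S.~Hirahara. A duality between depth-three formulas and approximation by depth-two. arXiv:1705.03588, 2017.
\bibitem{HR15} P.~Hrube\v s and A.~Rao. Circuits with medium fan-in. In \emph{Proc. CCC}, pages 381--391, 2015.
\bibitem{LR06} V.~Lifschitz and A.~Razborov. Why are there so many loop formulas? \emph{ACM Transactions on Computational Logic}, 7(2):261--268, 2006.
\bibitem{LTT99} V.~Lifschitz, L.~R. Tang, and H.~Turner. Nested expressions in logic programs. \emph{Annals of Mathematics and Artificial Intelligence}, 25:369--389, 1999.
\bibitem{LZ04} F.~Lin and Y.~Zhao. ASSAT: computing answer sets of a logic program by SAT solvers. \emph{Artificial Intelligence}, 157:115--137, 2004.
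\bibitem{LWZ19} S.~Lovett, K.~Wu, and J.~Zhang. Decision list compression by mild random restrictions. arXiv:1909.10658, 2019.
\bibitem{PPZ99} R.~Paturi, P.~Pudl\'ak, and F.~Zane. Satisfiability coding lemma. \emph{Chicago Journal of Theoretical Computer Science}, 1999.
\bibitem{Ros20} B.~Rossman. Shrinkage of decision lists and DNF formulas. arXiv:2012.05132, 2020.
\bibitem{SZ14} Y.~Shen and X.~Zhao. Canonical logic programs are succinctly incomparable with propositional formulas. arXiv:1412.0320, 2014. Extended version of a paper in \emph{Proc. KR 2014}.
\bibitem{SZ24} Y.~Shen and X.~Zhao. Computationally hard problems for logic programs under answer set semantics. \emph{ACM Transactions on Computational Logic}, 25(4), 2024. doi:10.1145/3676964.
\end{thebibliography}
\end{document}
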